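# SHARP TOKEN BUDGETS FOR LEARNING RULES FROM EXCEPTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recurring deviation can come from noise, from a stable exception, or from a rule. For $M$ balanced, approximately equidistant rules at distance $\alpha$ and channel quality $q$ bounded away from one, deciding which and recovering the rule is known to cost $\Theta(\log(M/\delta)/(\alpha q^2))$ tokens when repetition counts are fixed in advance. We determine the worst-case leading constant, assuming only separation. For $\alpha\le1/4$, the budget equals the value of an explicit allocation program up to relative error $O((\log(M/\delta))^{-1/4})$, uniformly in all parameters. At moderate confidence this value is asymptotic to $\log M/(2\alpha I(q))$, where $I(q)$ is the capacity of the token channel. The known design, with one repeated type and singletons elsewhere, can miss the optimum at first order. We also determine the worst-case budget under adaptive acquisition up to universal constants. It can be smaller than the fixed-design lower bound by an unbounded factor.

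## 1 INTRODUCTION

A learner with a limited number of noisy observations can spend them on types it has already seen or on new ones. Anonymous (2026) formalized this choice with three worlds: transient noise, persistent exceptions, and a rule from a finite class. Their main theorem treats $M$ balanced rules with pairwise distances in $[\alpha,\kappa\alpha]$ and channel quality $q\le q_0<1$. It gives the budget $\Theta(\log(M/\delta)/(\alpha q^2))$ at error $\delta$, attained by repeating one type and observing all others once.

That theorem leaves two questions open. First, its lower and upper constants are $(1-q_0^2)/(16\kappa)$ and $8$, so it cannot compare designs whose costs differ by a constant factor. Second, its converse assumes that repetition counts are chosen before any data are seen. The authors name adaptive acquisition and richer classes as extensions.

Our first result gives the exact leading term of the worst-case budget over $\alpha$-separated classes. When $\log(1/\delta)=o(\log M)$, it is

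$$\frac{\log M}{2\alpha I(q)},\qquad I(q)=\frac{1+q}{2}\log(1+q)+\frac{1-q}{2}\log(1-q).$$

At higher confidence, the cost of establishing persistence can enter the leading term, and the answer is a program over group sizes. The upper bound uses no balance, equidistance or bound $q_0$. The lower bound holds for a balanced, exactly equidistant class, so the constant is also sharp under the original hypotheses.

Our second result lets the learner choose each token after seeing the earlier ones. With $m=\min\{M,1/\alpha\}$, the worst-case budget becomes

$$\Theta\left(\frac{\log(M/\delta)}{\alpha}+\frac{m}{q^2}\left(\frac{\log M}{\log m}+\log\frac1\delta\right)\right).$$

Both upper bounds come from one potential function on the posterior.

**Roadmap.**

- Sections 3 and 4 describe the model and give the exact fixed-design law.
- Section 5 gives the adaptive law.
- Section 6 states the limits of the results.
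- Appendices A–D prove all statements.

## 2 RELATED WORK

The closest result is Theorem 1 of Anonymous (2026), whose model and persistence probe we use. Its structural stage is a union bound of the kind used for classification noise by Angluin and Laird (1988). Local entropy refines such bounds up to constant factors (Birgé, 1983; Zhivotovskiy and Hanneke, 2016).

A rule class evaluated at random types is a randomly punctured code. Gallager (1965, 1968) bounded the error of codes with pairwise independent codewords, and Gallager (1973) showed that the exponent is exact for the independent ensemble. Guruswami and Mosheiff (2021) showed that random puncturings of low-bias linear codes achieve capacity. For symmetric binary noise, our Proposition 1 obtains a full Gallager exponent from minimum distance alone, at every distance $\alpha\le1/2$ and without linearity. Its potential multiplies the norm used by Arimoto (1977) by a weight on unresolved pairs, an idea from Dasgupta (2005) and Golovin et al. (2010). Our converses use the tilting method of Shannon et al. (1967) and the threshold argument of Verdú and Han (1994), with estimates uniform in the noise and the group sizes.

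In noiseless query learning, bounds of the form $k\log M/\log k$ go back to Moshkov (1982) and Hegedüs (1995), with $k$ the extended teaching dimension. Noisy versions of generalized binary search were studied by Nowak (2011) and, for expected budgets, by Naghshvar et al. (2013). Hanneke and Yang (2015) give minimax label bounds for VC classes with logarithmic gaps. Our adaptive theorem retains the logarithmic saving under noise, with a hard budget and optimal dependence on noise and confidence. Its early-stopping test follows the idea of sequential sparse recovery (Malloy and Nowak, 2014).

## 3 PROBLEM FORMULATION

### 3.1 Types, tokens, and designs

Types $X_1,X_2,\dots$ are independent draws from $P_X$, and type $i$ produces tokens $Y_{ij}\in\{\pm1\}$. A *fixed design* is a deterministic list of group sizes $r_1,\dots,r_T$, with budget $\sum_i r_i$.

An *adaptive design* with budget $B$ takes at most $B$ steps. At each step it either draws a new type and sees its features and one token, or takes another token from an earlier type. Estimators and adaptive designs may be randomized.

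### 3.2 The three worlds

Let $\xi_{ij}$ be independent signs with known mean $q\in(0,1)$.

- Under $\mathsf N$, the tokens are independent uniform signs, independent of the features.
- Under $\mathsf E$, $Y_{ij}=Z_i\xi_{ij}$, where the $Z_i$ are independent uniform signs, independent of the features.
- Under $\mathsf R_g$, $Y_{ij}=g(X_i)\xi_{ij}$, where $g$ belongs to a known finite class $\mathcal G$.

The learner must name the world, including $g$, with error at most $\delta$ in every world.

### 3.3 Separation and minimax budgets

Write $d(g,h)=P_X(g\ne h)$. A class is *$\alpha$-separated* if distinct rules have $d(g,h)\ge\alpha$. Let $B^\star(\mathcal G)$ and $B^{\rm ad}(\mathcal G)$ be the least sufficient fixed and adaptive budgets. Let $B^\star_{M,\alpha}$ and $B^{\rm ad}_{M,\alpha}$ be their suprema over all $P_X$ and all $\alpha$-separated classes with at most $M$ rules.

Throughout, $M\ge2$, $0<\alpha\le1/2$, $0<\delta\le1/4$, and

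$$L=\log(1/\delta),\qquad H=\log(M/\delta).$$

Logarithms are natural. Unless stated otherwise, $c$, $C$ and implied constants are universal.

The extremal example is the *masked class* $\mathcal G^\circ=\{g_1,\dots,g_M\}$. Its features are $X=(\omega,\sigma,U_1,\dots,U_M)$, with independent coordinates, $\omega\sim\mathrm{Bernoulli}(2\alpha)$, and all other coordinates uniform signs. Set $g_j(X)=U_j$ if $\omega=1$ and $g_j(X)=\sigma$ otherwise. Every rule is balanced, and every pair has distance exactly $\alpha$.

## 4 EXACT MINIMAX ALLOCATION

For $y\in\{\pm1\}^r$, let $W_\pm(y)=\prod_j(1\pm qy_j)/2$ and $\overline W=(W_++W_-)/2$. For $\rho,\beta\in[0,1]$, put $s=1/(1+\rho)$ and define

$$\gamma_\rho(r)=1-\sum_y\left(\frac{W_+(y)^s+W_-(y)^s}{2}\right)^{1+\rho},$$

$$f_\rho(r)=-\log\bigl(1-2\alpha\gamma_\rho(r)\bigr),\qquad \psi_\beta(r)=-\log\sum_y\overline W(y)^\beta\,2^{-r(1-\beta)}.$$

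A group of size $r$ contributes evidence $f_\rho(r)$ about the rule and $\psi_\beta(r)$ about persistence. Let $V$ be the infimum of $\sum_r rn_r$ over $\rho,\beta\in[0,1]$ and finitely supported real sequences $n_r\ge0$ satisfying

$$\sum_r n_rf_\rho(r)\ge\rho\log M+L,\qquad \sum_r n_r\psi_\beta(r)\ge L.\tag{1}$$

For fixed $\rho$ and $\beta$, this is a linear program. Also set

$$V_1=\inf_{0<\rho\le1}\frac{\rho\log M+L}{f_\rho(1)}.$$

Both $V$ and $V_1$ are $\Theta(H/(\alpha q^2))$.

**Theorem 1 (Exact fixed-design complexity).** *For all $M,q,\delta$ and all $\alpha\le1/4$,*

$$(1-CH^{-1/4})V\le B^\star(\mathcal G^\circ)\le B^\star_{M,\alpha}\le(1+CH^{-1/4})V.\tag{2}$$

*The upper bound is attained by a design that, apart from one type, uses at most two group sizes. Moreover, for all $\alpha\le1/2$,*

$$V_1-\frac{C\sqrt H}{\alpha q^2}\le B^\star(\mathcal G^\circ)\le B^\star_{M,\alpha}\le V_1+\frac{C\sqrt H}{\alpha q^2}+\frac{CL}{q^2}.\tag{3}$$

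The main step shows that every separated class obeys the random coding bound of the masked class.

**Proposition 1 (Decoding from separation alone).** *For every $\alpha$-separated class with at most $M$ rules, every fixed design and every $\rho\in[0,1]$, some randomized decoder satisfies*

$$\max_gP_{\mathsf R_g}(\widehat g\ne g)\le M^\rho\prod_i\bigl(1-2\alpha\gamma_\rho(r_i)\bigr).$$

Gallager's proof conditions on the true codeword and uses the independence of each competitor, which a separated class need not have. We instead track a function of the whole posterior that contracts by the displayed factor at each type. The converse shows that any successful design for $\mathcal G^\circ$ nearly satisfies (1). Appendix B gives both arguments.

**Corollary 1 (Closed forms).** *If $L\le\log M$, then*

$$B^\star_{M,\alpha}=\left(1+O\left(\sqrt{L/\log M}\right)\right)\frac{\log M}{2\alpha I(q)}.$$

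*For $q\le1/2$ and every $L$,*

$$B^\star_{M,\alpha}=\frac{1+O(q^2+\alpha+H^{-1/2})}{\alpha q^2}\times\begin{cases}(\sqrt{\log M}+\sqrt L)^2,&L\le\log M,\\ 2(\log M+L),&L\ge\log M.\end{cases}$$

At high noise, the first constant is shared by all equidistant classes. This follows from the first bound below. The second is a routine localization that removes equidistance from the class-by-class rate.

**Proposition 2 (Individual classes).** *If $|\mathcal G|=M$ and all distances are at most $\kappa\alpha$, then*

$$B^\star(\mathcal G)\ge\frac{(1-\delta)\log M-\log2}{\kappa\alpha\,q\operatorname{artanh}q}.$$

*Every finite class with at least two rules and positive pairwise distances satisfies*

$$\frac{c\,\mathfrak D}{q\operatorname{artanh}q}\le B^\star(\mathcal G)\le\frac{C\,\mathfrak D}{q^2},\qquad \mathfrak D=\max_{g\ne h}\frac{L+\log|\{g':d(g,g')\le d(g,h)\}|}{d(g,h)}.$$

Since $2I(q)$ and $q\operatorname{artanh}q$ are both $q^2+O(q^4)$, every class with distances in $[\alpha,\kappa\alpha]$ has

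$$B^\star(\mathcal G)=(1+o(1))\frac{\log M}{\alpha q^2}$$

as $q,\delta\to0$ and $\kappa\to1$ with $L=o(\log M)$.

Exact constants also distinguish designs of the same order.

**Corollary 2 (One probe can be suboptimal).** *Fix $M$, $\alpha\le1/4$ and a sufficiently small $q$. There is $\varepsilon>0$, depending on these parameters, such that for all small $\delta$, every successful fixed design for $\mathcal G^\circ$ that repeats only one type costs at least $(1+\varepsilon)B^\star(\mathcal G^\circ)$.*

The reason is that a type observed twice gains more evidence about persistence than it loses about the rule, when both are priced in tokens.

## 5 ADAPTIVE TYPES AND TOKENS

An adaptive learner can return to types on which the plausible rules disagree. It can also leave a type as soon as its tokens support the expected label.

**Theorem 2 (Adaptive complexity).** *Let $m=\min\{M,1/\alpha\}$. For all $M,q,\delta$ and all $\alpha\le1/2$,*

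$$B^{\rm ad}_{M,\alpha}=\Theta\left(\frac H\alpha+\frac m{q^2}\left(\frac{\log M}{\log m}+L\right)\right).$$

*The lower bound remains valid when the supremum is restricted to balanced classes with distances in $[\alpha,8\alpha]$.*

The first term pays for a pool of types that separates the rules. The learner then tests types from the pool. Confirming an expected label costs $O(q^{-2})$ tokens on average. An unexpected label costs $O(q^{-2}\log m)$ tokens, but it is rare and shifts the posterior by a polynomial factor in $m$. Appendix D converts this average behavior into a hard budget.

For fixed $\delta$ and $M\ge1/\alpha$, the two theorems give

$$B^\star_{M,\alpha}/B^{\rm ad}_{M,\alpha}=\Theta\bigl(\min\{q^{-2},\log(1/\alpha)\}\bigr),$$

with constants depending on $\delta$. In the same range of $M$, adaptivity cannot improve the order of the confidence term $L/(\alpha q^2)$. For bounded $M$, it replaces the product $L/(\alpha q^2)$ by the sum $L/\alpha+L/q^2$.

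## 6 DISCUSSION

Both theorems concern the worst separated class, and a particular class can be easier. When $1/4<\alpha\le1/2$ and $L$ is at least of order $\log M$, bound (3) determines the budget only up to a constant factor. We do not determine the leading constant for adaptive designs. The procedures use the value of $q$ and a minimax mixture of decision rules, and we make no claim about their computational cost.

## 7 CONCLUSION

Minimum separation is enough to determine the worst-case cost of learning a rule from exceptions. For fixed designs with $\alpha\le1/4$, the leading term is the value of a two-constraint allocation program. Adaptive acquisition obeys a different law, whose order we determine throughout the parameter range.

## A PROOF PRELIMINARIES

We use four standard facts.

- **Hoeffding.** A sum of $n$ independent signs exceeds its mean by $x$ with probability at most $e^{-x^2/(2n)}$. The lower tail obeys the same bound.
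- **Fano.** Recovering a uniform choice among $k$ hypotheses with error $\delta$ requires mutual information at least $(1-\delta)\log k-\log2$.
- **Two-point bound.** If $P$ and $Q$ can be tested with both errors at most $\delta\le1/4$, then $\sum\min(P,Q)\le2\delta$ and $D_{\rm KL}(P\|Q)\ge(1-2\delta)\log\frac{1-\delta}{\delta}\ge L/4$.
- **Finite minimax theorem.** If every prior admits a procedure in a given finite set with Bayes error at most $\varepsilon$, some mixture has error at most $\varepsilon$ under every hypothesis. This applies at any fixed budget, because features matter only through the finite vector $(g(X))_{g\in\mathcal G}$.

The series $I(q)=\sum_{k\ge1}q^{2k}/(2k(2k-1))$ gives $q^2/2\le I(q)\le q^2$. Put $\theta=\operatorname{artanh}q$. For a group $y$ with sum $S$, define the posterior bias

$$t(y)=\frac{W_+-W_-}{W_++W_-}=\tanh(\theta S).$$

**Lemma 1.** *We have $E_{W_+}t^2=E_{\overline W}t^2\le rq^2$ and $\mathrm{TV}(W_+,W_-)\le q\sqrt r$.*

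*Proof.* The equality follows from symmetry. Also $E_{\overline W}\sqrt{1-t^2}=\sum\sqrt{W_+W_-}=(1-q^2)^{r/2}$. Jensen's inequality gives $E_{\overline W}t^2\le1-(1-q^2)^r\le rq^2$. Finally, the total variation distance equals $E_{\overline W}|t|$. ∎

For a group of size $r$, let $K(o\mid u)$ be the channel that erases its input $u\in\{\pm1\}$ with probability $1-2\alpha$ and otherwise outputs $y\sim W_u$. On outputs of positive probability, define

$$A(o)=\tfrac12\sum_uK(o\mid u)^s,\qquad \imath(u,o)=\log\frac{K(o\mid u)^s}{A(o)},$$

$$\widetilde P(u,o)=\tfrac12e^{f_\rho(r)}K(o\mid u)^sA(o)^\rho.$$

This is a probability law, since $\sum_oA(o)^{1+\rho}=1-2\alpha\gamma_\rho(r)$. Also put $\bar\psi_\beta=-\log\frac{(1+q)^\beta+(1-q)^\beta}{2}$.

**Lemma 2.**

(a) $\partial_\rho f_\rho(r)=\widetilde E\,\imath\ge0$ *and* $0\le-\partial^2_\rho f_\rho(r)\le\widetilde{\operatorname{Var}}\,\imath\le4\alpha rq^2$.

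(b) $\rho\alpha q^2/2\le f_\rho(1)\le2\rho\alpha I(q)$ *and* $f_\rho(r)\le\min\{rf_\rho(1),\log2\}$.

(c) $\max\{0,r\bar\psi_\beta-\log2\}\le\psi_\beta(r)\le r\bar\psi_\beta$ *and* $\bar\psi_{1/2}\ge q^2/8$.

*Proof.* The power mean inequalities give

$$2^{-\rho}\,\overline W\le\left(\frac{W_+^s+W_-^s}2\right)^{1+\rho}\le\overline W.$$

Thus $0\le\gamma_\rho(r)\le1/2$ and $f_\rho(r)\le\log2$, and an unerased output $y$ has $\widetilde P(y)\le4\alpha\overline W(y)$.

(a) The first two derivatives of $(1+\rho)\log A(o)$ in $\rho$ are $-\widetilde E[\imath\mid o]$ and $s\widetilde{\operatorname{Var}}(\imath\mid o)$. Consequently,

$$\partial_\rho f_\rho=\widetilde E\,\imath,\qquad-\partial_\rho^2f_\rho=\widetilde{\operatorname{Var}}\bigl(\widetilde E[\imath\mid o]\bigr)+s\,\widetilde E\,\widetilde{\operatorname{Var}}(\imath\mid o).$$

Each conditional mean is a relative entropy, so it is nonnegative. On an erasure, $\imath=0$. Given an unerased $y$, $\imath=\log(1\pm\tilde t)$ with probabilities $(1\pm\tilde t)/2$, where $\tilde t=\tanh(s\theta S)$. The inequality $x\log^2x\le(x-1)^2$ gives $\widetilde E[\imath^2\mid y]\le\tilde t^2\le t^2$. Lemma 1 now bounds the variance.

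(b) The function $f_\rho(1)$ is concave in $\rho$, vanishes at zero, and has slope $2\alpha I(q)$ there. Also

$$\gamma_1(r)=\tfrac12\bigl(1-(1-q^2)^{r/2}\bigr),$$

so $f_1(1)\ge\alpha q^2/2$. This proves the bounds on $f_\rho(1)$.

For a law $\mu$ on $\{\pm1\}^r$, consider $\sum_y\bigl(\sum_x\mu(x)\prod_j((1+qx_jy_j)/2)^s\bigr)^{1+\rho}$. It is convex in $\mu$ and invariant under coordinate sign changes, so the uniform law minimizes it. Comparison with the uniform law on the two constant strings gives $1-\gamma_\rho(r)\ge(1-\gamma_\rho(1))^r$. Jensen's inequality then gives $1-2\alpha\gamma_\rho(r)\ge(1-2\alpha\gamma_\rho(1))^r$.

(c) Nonnegativity is Hölder's inequality. The other bounds on $\psi_\beta$ follow from $(a^\beta+b^\beta)/2\le((a+b)/2)^\beta\le a^\beta+b^\beta$. Finally, $e^{-2\bar\psi_{1/2}}=(1+\sqrt{1-q^2})/2\le1-q^2/4$. ∎

Parts (b) and (c) imply

$$\frac H{2\alpha q^2}\le V_1\le\frac{2H}{\alpha q^2},\qquad V_1\le V\le V_1+\frac{CL}{q^2}.\tag{4}$$

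**Lemma 3 (Verification).** *A decoder with error at most $\delta/2$ under every $\mathsf R_g$ extends to a three-world procedure with error at most $\delta$, using a fixed design of $O(L/q^2)$ further tokens.*

*Proof.* Let $n=\lceil8q^{-2}\log(8/\delta)\rceil$. Take $n$ new singletons and accept the candidate if $\sum_iY_i\widehat g(X_i)\ge nq/2$. By Hoeffding's inequality, a correct candidate is rejected with probability at most $\delta/8$. Under $\mathsf N$ or $\mathsf E$, any candidate is accepted with probability at most $\delta/8$.

Also take one new group of size $n$, with sum $S$. After a rejection, output $\mathsf E$ if $|S|\ge nq/2$ and $\mathsf N$ otherwise. This test errs with probability at most $\delta/4$. ∎

## B PROOF OF THEOREM 1

For a real sequence $n=(n_r)$ as in (1), write

$$|n|=\sum_rrn_r,\qquad F(\rho)=\sum_rn_rf_\rho(r),\qquad\Psi(\beta)=\sum_rn_r\psi_\beta(r).$$

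Fixed designs correspond to integer sequences.

### B.1 The posterior potential

For nonzero $w\in[0,\infty)^{\mathcal G}$, define

$$\|w\|_s=\Bigl(\sum_gw_g^s\Bigr)^{1+\rho},\qquad\pi_g=\frac{w_g^s}{\sum_hw_h^s},\qquad G=1-\sum_g\pi_g^2,\qquad\Phi(w)=\|w\|_s\,G.$$

**Lemma 4.**

(a) *We have $\sum_gw_g-\max_gw_g\le\Phi(w)$. If $w$ is a probability vector, then $\Phi(w)\le M^\rho$.*

(b) *If $w=\sum_yw^y$, then*

$$\Phi(w)-\sum_y\Phi(w^y)\ge\|w\|_s-\sum_y\|w^y\|_s\ge0.$$

(c) *Suppose a type $x$ is observed $r$ times. Let $w^y_g=w_gW_{g(x)}(y)$ and $p=\pi\{g:g(x)=1\}$. Then*

$$\Phi(w)-\sum_y\Phi(w^y)\ge4p(1-p)\gamma_\rho(r)\|w\|_s.$$

*Proof.* (a) Let $g_0$ maximize $w_g$. Since $w_g=\|w\|_s\pi_g^{1+\rho}$ and $\sum_g\pi_g^2\le\pi_{g_0}$,

$$\sum_{g\ne g_0}w_g\le\|w\|_s(1-\pi_{g_0})\le\Phi(w).$$

For a probability vector, $\sum_gw_g^s\le M^{1-s}$, so $\|w\|_s\le M^\rho$.

(b) The second inequality is the reverse Minkowski inequality for $s\le1$. For the first, write

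$$\Phi(w)=\|w\|_s-\sum_gw_g^{2s}\|w\|_s^{1-2s}.$$

Because $2s\ge1$, Jensen's inequality with weights proportional to $\|w^y\|_s$ gives

$$\sum_y(w_g^y)^{2s}\|w^y\|_s^{1-2s}\ge w_g^{2s}\Bigl(\sum_y\|w^y\|_s\Bigr)^{1-2s}\ge w_g^{2s}\|w\|_s^{1-2s}.$$

Sum over $g$.

(c) Put $z=2p-1$, $a_y=(W_+^s+W_-^s)/2$ and $b_y=(W_+^s-W_-^s)/2$. Pairing $y$ with $-y$ gives

$$\frac{\sum_y\|w^y\|_s}{\|w\|_s}=\sum_y(a_y+zb_y)^{1+\rho}=\sum_{k\ge0}\binom{1+\rho}{2k}z^{2k}\sum_ya_y^{1+\rho-2k}b_y^{2k}.$$

The series converges because $|b_y|<a_y$, and its coefficients are nonnegative for $0\le\rho\le1$. It equals $1-\gamma_\rho(r)$ at $z=0$ and $1$ at $z=1$. Since $z^{2k}\le z^2$ for $k\ge1$, it is at most $1-(1-z^2)\gamma_\rho(r)$. Apply (b). ∎

*Proof of Proposition 1.* Start with any prior $w$, and multiply each coordinate by its likelihood as groups arrive. A new type is independent of the current weights, so

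$$E_X[4p(1-p)]=2\sum_{g,h}\pi_g\pi_hd(g,h)\ge2\alpha G.$$

Lemma 4(c) gives $E_X\sum_y\Phi(w^y)\le(1-2\alpha\gamma_\rho(r))\Phi(w)$. Iterate over the design. By Lemma 4(a), the Bayes error is at most the expected sum of the terminal potentials, hence at most $M^\rho e^{-F(\rho)}$. The minimax theorem completes the proof. ∎

### B.2 Deciding the world from the same tokens

**Lemma 5.** *If $\alpha\le1/4$, then for every fixed design and all $\rho,\beta$, some estimator has error at most $3M^\rho e^{-F(\rho)}+e^{-\Psi(\beta)}$ in every world.*

*Proof.* Let $\ell_g,\ell_{\mathsf N},\ell_{\mathsf E}$ be the token likelihoods given the features. If $\max_g\ell_g>M\max\{\ell_{\mathsf N},\ell_{\mathsf E}\}$, output the rule chosen by Proposition 1. Otherwise output the more likely of $\mathsf N$ and $\mathsf E$.

The law $Q$ of one group under either unstructured world is invariant under $y\mapsto-y$. By this symmetry and Hölder's inequality,

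$$\sum_yW_\pm^sQ^{1-s}=\sum_y\frac{W_+^s+W_-^s}{2}Q^{1-s}\le(1-\gamma_\rho(r))^s\le1-\frac{\gamma_\rho(r)}2\le e^{-f_\rho(r)}.$$

Multiplying over groups and applying Markov's inequality gives, for $Q\in\{\mathsf N,\mathsf E\}$,

$$P_Q(\exists g:\ell_g>M\ell_Q)\le M^{1-s}e^{-F(\rho)},\qquad P_{\mathsf R_g}(\ell_g\le M\ell_Q)\le M^{1-s}e^{-F(\rho)}.$$

Here $1-s\le\rho$. The comparison of $\mathsf N$ with $\mathsf E$ errs with probability at most $\sum\min(\ell_{\mathsf N},\ell_{\mathsf E})\le e^{-\Psi(\beta)}$. Add these errors and that of the decoder. ∎

### B.3 Both constraints are necessary

**Lemma 6.** *Suppose a fixed design of budget $B$ recovers every rule of $\mathcal G^\circ$ with error at most $\delta$. Let $v=2q\sqrt{\alpha B}$. Then $F'(0)\ge\log M-2v-\log4$, and some $\rho\in[0,1]$ satisfies*

$$F(\rho)\ge\rho(\log M-4v)+L-\log32.$$

*Proof.* Give the rule a uniform prior. The signs $\sigma$ and the tokens of types with $\omega=0$ carry no information about it. What remains is a code of $M$ independent uniform words, sent through the product of the channels $K$.

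We use $K,A,\widetilde P$ for the products over groups and $\imath$ for the sum. The true law $P$ of the sent word and the output satisfies $P=e^{-F(\rho)+\rho\imath}\widetilde P$. Under $\widetilde P$, the variable $\imath$ has mean $F'(\rho)$ and variance at most $v^2$.

At $\rho=0$, $A$ is a probability law and $P=\widetilde P$. On the event $\imath\le\log(M/4)$ we have $K\le MA/4$. Summing over the decoder's outputs shows that this event contributes at most $1/4$ to the success probability. Hence $P(\imath>\log(M/4))\ge1/2$, and Chebyshev's inequality gives the first claim.

Now fix any $\rho$. Let $\zeta(u,o)$ be the probability that an independent uniform word has likelihood at least $K(o\mid u)$. Maximum likelihood with uniform tie breaking is Bayes optimal, so

$$\delta\ge\tfrac12E_P\bigl[1-(1-\zeta)^{M-1}\bigr]\ge\tfrac18E_P\min\{1,M\zeta\}.$$

Let $\imath'$ be a conditionally independent copy of $\imath$ given $o$ under $\widetilde P$, and let $\mathcal I=[F'(\rho)-2v,F'(\rho)+2v]$. A change of measure gives

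$$\zeta(u,o)=\widetilde E\bigl[e^{-\imath'}\mathbf 1\{\imath'\ge\imath\}\mid u,o\bigr]\ge e^{-F'(\rho)-2v}\,\widetilde P(\imath'\in\mathcal I,\ \imath'\ge\imath\mid u,o).$$

By Chebyshev's inequality, both copies lie in $\mathcal I$ with probability at least $1/2$. By exchangeability, they do so with $\imath'\ge\imath$ with probability at least $1/4$. Since $\min\{1,ab\}\ge b\min\{1,a\}$ for $0\le b\le1$,

$$\delta\ge\frac1{32}\exp\Bigl(-F(\rho)+\rho(F'(\rho)-2v)-\bigl(F'(\rho)+2v-\log M\bigr)_+\Bigr).$$

If $F'(0)+2v\le\log M$, take $\rho=0$. If $F'(1)+2v\ge\log M$, take $\rho=1$. Otherwise choose $\rho$ with $F'(\rho)+2v=\log M$. Each choice gives the second claim. ∎

**Lemma 7.** *If a fixed design of budget $B$ distinguishes $\mathsf N$ from $\mathsf E$ with errors at most $\delta$, then*

$$\max_\beta\Psi(\beta)\ge L-4q\sqrt{8B}-\log(8/3).$$

*Proof.* Let $\Lambda=\log(\ell_{\mathsf E}/\ell_{\mathsf N})$ and $P_\beta=e^{\beta\Lambda+\Psi(\beta)}P_{\mathsf N}$. We first bound the variance of $\beta\Lambda$ for one group of size $r$.

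Put $D=2^rW_+$, so that $\Lambda=\log D-\log(1+t)$. Let $Q_\beta=e^{r\bar\psi_\beta}D^\beta P_{\mathsf N}$. This is the law of independent signs with mean $\tanh(\beta\theta)\le q$. On $\{S\ge0\}$, Lemma 2(c) gives $P_\beta\le Q_\beta$, and concavity of $\tanh$ gives

$$0\le\beta\log(1+t)\le\beta\tanh(\theta S)\le\tanh(\beta\theta S).$$

Both $\Lambda$ and $P_\beta$ are even in $y$. Centering at $E_{Q_\beta}[\beta\log D]$ therefore yields

$$\operatorname{Var}_{P_\beta}(\beta\Lambda)\le4\operatorname{Var}_{Q_\beta}(\beta\log D)+4E_{Q_\beta}\tanh^2(\beta\theta S)\le8rq^2.$$

In the last step, the variance is $r(\beta\theta)^2/\cosh^2(\beta\theta)\le r\tanh^2(\beta\theta)$, and the expectation is bounded by Lemma 1 at quality $\tanh(\beta\theta)$. For the whole design, the variance is thus at most $v^2$, where now $v=q\sqrt{8B}$.

Suppose $E_{P_\beta}[\beta\Lambda]=2v$ for some $\beta$. Then $0\le\beta\Lambda\le4v$ with $P_\beta$-probability at least $3/4$. On this event, $\min(P_{\mathsf N},P_{\mathsf E})=P_{\mathsf N}\ge e^{-4v-\Psi(\beta)}P_\beta$.

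Otherwise continuity gives $E_{\mathsf E}\Lambda<2v$. Then $\Lambda\le4v$ with $P_{\mathsf E}$-probability at least $3/4$, and on this event $\min(P_{\mathsf N},P_{\mathsf E})\ge e^{-4v}P_{\mathsf E}$.

In both cases, $2\delta\ge\frac34\exp(-4v-\max_\beta\Psi(\beta))$. ∎

### B.4 Removing the slack

**Lemma 8.** *Fix $C_0$ and suppose $|n|\le C_0H/(\alpha q^2)$. The following hold with implied constants depending only on $C_0$.*

(a) *Suppose $F'(0)\ge\log M-C_0\sqrt H$, and $F(\rho)\ge\rho(\log M-C_0\sqrt H)+L-C_0$ for some $\rho$. Adding $O(\sqrt H/(\alpha q^2))$ singletons gives $F(\rho')\ge\rho'\log M+L+3$ for some $\rho'$.*

(b) *Suppose $\max\Psi\ge L-C_0\sqrt{H/\alpha}$. Increasing $n$ at cost $O(H^{3/4}/(\alpha q^2))$ gives $\max\Psi\ge L+3$.*

*Proof.* (a) Lemma 2 gives $|F''|\le4C_0H$, so $F'\ge\log M-5C_0\sqrt H$ on $[0,H^{-1/2}]$. For $\rho'=\max\{\rho,H^{-1/2}\}$, it follows that

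$$F(\rho')\ge\rho'(\log M-5C_0\sqrt H)+L-C_0.$$

The deficit is at most $(6C_0+3)\rho'\sqrt H$, and each singleton adds at least $\rho'\alpha q^2/2$.

(b) Put $\Delta=C_0\sqrt{H/\alpha}+3$. If $L\le\max\{2\Delta,H^{3/4}/\alpha\}$, add one group of size $\lceil8(L+4)/q^2\rceil$ and use Lemma 2(c) with $\beta=1/2$. Otherwise $\max\Psi\ge L/2$. Multiplying $n$ by $1+2\Delta/L=1+O(H^{-1/4})$ then increases $\max\Psi$ by at least $\Delta$. ∎

The two additions can be made together, since all exponents are nonnegative.

*Proof of Theorem 1.* For the upper bound in (2), take a solution of (1) with $|n|\le V+1$. Concavity gives $F'(0)\ge\log M$. By (4) and Lemma 8, an additional cost $O(H^{3/4}/(\alpha q^2))$ makes both constraints hold with slack $3$.

Fix the resulting $\rho$, $\beta$ and finite support, and minimize $|n|$ subject to these two strengthened constraints. A basic optimal solution has at most two nonzero coordinates. Round them down, and put the removed tokens, rounded up, into one further group. By Lemma 2, $F$ loses at most $2\log2$ and $\Psi$ loses at most $\log2$. Lemma 5 bounds the error by $14e^{-3}\delta<\delta$.

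For the upper bound in (3), take $\lceil V_1\rceil+1$ singletons and apply Lemma 8(a), Proposition 1 and Lemma 3.

For the lower bounds, take an optimal design for $\mathcal G^\circ$. Its budget is $O(H/(\alpha q^2))$ by the upper bound just proved. Lemmas 6 and 7 therefore supply the hypotheses of Lemma 8.

Applying part (a) and using $f_\rho(r)\le rf_\rho(1)$ gives $V_1\le B^\star(\mathcal G^\circ)+C\sqrt H/(\alpha q^2)$. Applying both parts gives $V\le B^\star(\mathcal G^\circ)+CH^{3/4}/(\alpha q^2)$. Equation (4) converts the additive errors into the relative errors in (2). ∎

## C PROOFS OF THE CONSEQUENCES

*Proof of Corollary 1.* By Lemma 2 and $I(q)\ge q^2/2$,

$$2\alpha I(q)\rho(1-2\rho)\le f_\rho(1)\le2\alpha I(q)\rho.$$

The right inequality gives $V_1\ge\log M/(2\alpha I(q))$. The left, at $\rho=\frac14\sqrt{L/\log M}$, gives the matching upper estimate. Now apply (3).

For $q\le1/2$, the binomial series gives, uniformly in $x\in[0,1]$,

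$$\frac{(1+q)^x+(1-q)^x}{2}=1-\frac{x(1-x)q^2}{2}\bigl(1+O(q^2)\bigr).\tag{5}$$

Thus $f_\rho(1)=(1+O(q^2))\alpha q^2\rho/(1+\rho)$. The function $(1+\rho)(\log M+L/\rho)$ is minimized at $\rho=\min\{1,\sqrt{L/\log M}\}$. Substituting and applying (3) gives the second formula. ∎

*Proof of Proposition 2.* Give the rule a uniform prior, and let $z(x)$ be the prior mean of $g(x)$. Since $1-z^{2k}\le k(1-z^2)$, the information in one token at $x$ is

$$I(q)-I(qz)=\sum_{k\ge1}\frac{q^{2k}(1-z^{2k})}{2k(2k-1)}\le\frac{1-z^2}{2}\,q\theta.$$

The expectation of $(1-z(X)^2)/2$ is the mean pairwise distance, which is at most $\kappa\alpha$. Tokens are independent given the rule and the features, so the total information is at most $B\kappa\alpha q\theta$. Fano's inequality gives the first claim.

Apply the same argument to the ball of radius $d(g,h)$ around $g$, of cardinality $k$. It gives $2Bd(g,h)q\theta\ge\frac34\log k-\log2$. The two-point bound gives $2Bd(g,h)q\theta\ge L/4$. Together they yield $Bq\theta\ge c\mathfrak D$.

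For the upper bound, use maximum likelihood on $n=\lceil4\mathfrak D/q^2\rceil$ singletons. If the $k$th nearest competitor is at distance $d$, it beats or ties the truth with probability at most

$$\bigl(1-d+d\sqrt{1-q^2}\bigr)^n\le e^{-2\mathfrak Dd}\le\frac{\delta^2}{(k+1)^2}.$$

These terms sum to less than $\delta/2$. Apply Lemma 3 and $L\le\mathfrak D$. ∎

*Proof of Corollary 2.* Here terms of order $\sqrt L$ may depend on the fixed parameters. Choose $\beta$ maximizing $\bar\psi_\beta$. Consider a successful design of budget $O(L)$ with $n$ singletons and one group of size $r$. Since $\psi_\beta(1)=0$ for every $\beta$, Lemmas 2, 6 and 7 give

$$nf_1(1)\ge L-O(\sqrt L),\qquad r\bar\psi_\beta\ge L-O(\sqrt L).$$

Its cost is therefore at least $(1-o(1))L\bigl(1/f_1(1)+1/\bar\psi_\beta\bigr)$. A design of this form and this leading cost satisfies (1) with $\rho=1$.

A group of size two can replace $f_1(2)/f_1(1)$ singletons and $\psi_\beta(2)/\bar\psi_\beta$ probe tokens simultaneously. By convexity of $-\log(1-x)$,

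$$\frac{f_1(2)}{f_1(1)}\ge\frac{\gamma_1(2)}{\gamma_1(1)}=1+\sqrt{1-q^2}.$$

For $r=2$ we have $\overline W(y)=(1+q^2y_1y_2)/4$, so (5) gives $\psi_\beta(2)/\bar\psi_\beta=q^2+O(q^4)$. Two tokens thus replace at least $2+q^2/2-O(q^4)>2$ tokens. Making $\varepsilon'L$ such replacements, for a small fixed $\varepsilon'>0$, lowers the leading coefficient of the cost while preserving (1) up to $O(1)$ tokens. Apply (2). ∎

## D PROOF OF THEOREM 2

### D.1 Upper bound

**The pool.** Draw $\lceil8\alpha^{-1}\log(4M^2/\delta)\rceil$ types and discard their first tokens. By the multiplicative Chernoff bound, with probability at least $1-\delta/4$ every pair of rules disagrees on at least an $\alpha/2$ fraction of the pool. Condition on such a pool. On any other pool, output an arbitrary candidate.

Set

$$\rho=\frac{\log8}{\log(4m)},\qquad p_0=\frac1{8m},\qquad T=\lceil8q^{-2}\log(8m)\rceil,\qquad\lambda=\frac{c_0q^2}{m},$$

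where $c_0>0$ is a sufficiently small universal constant. Then $\rho\le1$, $(2p_0)^\rho=1/8$ and $\lambda T\le1$.

Fix a prior and maintain $w,\pi,G,\Phi$ as in Appendix B.1. At each stage, select the pool type whose minority label has the largest $\pi$-mass $p\le1/2$.

Averaging over the pool gives $p\ge\alpha G/4$. Also, at most $M-1$ pool types suffice to separate all rules, since one can keep choosing a type that refines the current partition. Averaging over those types gives $p\ge G/(2M)$. Hence

$$p\ge G/(4m).$$

We construct an action on this type, with outcome $y$ and length $1\le\tau(y)\le T$, such that

$$\sum_ye^{\lambda\tau(y)}\Phi(w^y)\le\Phi(w).\tag{6}$$

**Case $p\ge\rho G$.** Take one token. Letting $\alpha\to0$ in Lemma 2(b) shows that $\gamma_\rho(1)\ge\rho q^2/4$. Lemma 4(c) then gives $\sum_y\Phi(w^y)\le(1-\rho^2q^2/2)\Phi(w)$. Since $m\rho^2$ is bounded below, (6) follows.

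**Case $p<\rho G$.** Orient the tokens so that the minority label is $+1$. Sample until their running sum $S_k$ reaches $-\lceil1/q\rceil$ or until $k=T$. Write $W_\pm(y)$ for the probabilities of the stopped string.

We first bound the decrease in potential. By Lemma 4(b),

$$\Phi(w)-\sum_y\Phi(w^y)\ge\|w\|_s\sum_yW_+(y)\varphi_y(p),$$

where, with $z=(W_-(y)/W_+(y))^s$,

$$\varphi_y(p)=p+(1-p)z^{1+\rho}-\bigl(p+(1-p)z\bigr)^{1+\rho}.$$

This function is concave in $p$ and vanishes at $0$ and $1$, so it is nonnegative.

Call $y$ *decisive* if $\tau=T$ and $S_T\ge qT/2$. Under $W_+$, the walk ever reaches the lower boundary with probability at most $e^{-2\theta/q}\le e^{-2}$. The unstopped walk has $S_T<qT/2$ with probability at most $1/16$. Thus decisive outcomes have $W_+$-probability at least $1/2$.

On a decisive outcome, $z\le e^{-sq^2T}\le p_0$. For $p\le p_0$, the mean value theorem gives

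$$\varphi_y(p)\ge p\bigl(1-z^{1+\rho}-(1+\rho)(2p_0)^\rho\bigr)\ge p/2.$$

Concavity extends this to $\varphi_y(p)\ge\min\{p,p_0\}/4$ for all $p\le1/2$. Since $\min\{p,p_0\}\ge G/(8m)$,

$$\sum_y\Phi(w^y)\le\Bigl(1-\frac1{64m}\Bigr)\Phi(w).\tag{7}$$

We next bound the duration. Let $b_k=W_-(\tau>k)$. Survival implies $S_k>-1/q$, so Hoeffding's moment bound gives

$$b_k\le e\,E_{W_-}e^{qS_k}\le e^{1-q^2k/2}.$$

For $k<T$, put $w^{(k)}=\sum_{y:\tau(y)>k}w^y$. Its minority coordinates are at most those of $w$, and its majority coordinates are $b_kw_g$. For any weights $w'$ and any $g_0$, the inequality $1-x^2\le2(1-x)$ gives

$$\Phi(w')\le2\Bigl(\sum_g(w'_g)^s\Bigr)^\rho\sum_{g\ne g_0}(w'_g)^s.$$

Choose $g_0$ maximizing $\pi_g$, so that $1-\pi_{g_0}\le G$. Then

$$\Phi(w^{(k)})\le2\|w\|_s\bigl(p+b_k^sG\bigr)\le2\Phi(w)\bigl(\rho+\sqrt{b_k}\bigr).$$

Using Lemma 4(b) once more,

$$\sum_y\tau(y)\Phi(w^y)\le\sum_{k=0}^{T-1}\Phi(w^{(k)})\le\frac C{q^2}\Phi(w).\tag{8}$$

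Since $e^{\lambda\tau}\le1+2\lambda\tau$, equations (7) and (8) give (6) for small $c_0$.

**The budget.** Perform complete actions until their total length reaches

$$n=\left\lceil\frac{\rho\log M+\log(4/\delta)}{\lambda}\right\rceil.$$

This always uses at most $n+T\le2n$ tokens. By (6), the terminal potentials sum to at most $e^{-\lambda n}M^\rho\le\delta/4$, which bounds the Bayes error. The minimax theorem gives the same error for every rule. Adding the pool and the verification of Lemma 3 proves the upper bound.

### D.2 Lower bound

It suffices to bound the supremum below by each of the three terms separately. Any class can be balanced by replacing $X$ with $(X,\sigma)$ and $g$ with $\sigma g$, where $\sigma$ is an independent uniform sign. This changes neither the distances nor the difficulty of recovering the rule.

**The term $H/\alpha$.** Use $\mathcal G^\circ$, and reveal the first $B$ types together with their noiseless labels. Any adaptive design of budget $B$ can be simulated from these data.

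Two given rules agree on all these types with probability $(1-\alpha)^B\ge e^{-2\alpha B}$. Hence $2\delta\ge e^{-2\alpha B}$, so $\alpha B\ge L/4$. Fano's inequality gives $2\alpha B\log2\ge\frac34\log M-\log2$. Therefore $B\ge cH/\alpha$. This proves the whole lower bound when $q>1/2$, so assume $q\le1/2$.

**The term $mL/q^2$.** Take $k=\min\{M-1,\lfloor1/\alpha\rfloor\}\ge m/2$ disjoint cells of mass $\alpha$. Use a base rule and the $k$ rules that each flip one cell. Under the base rule, some cell receives at most $B/k$ tokens in expectation. By the chain rule, the divergence to the corresponding alternative is at most $2q\theta B/k\le3q^2B/k$. The two-point bound gives $B\ge cmL/q^2$.

**The term $m\log M/(q^2\log m)$.** If $M<m^2$, the preceding bound suffices. If $m<256$, combine it with $Bq^2\ge\frac34\log M-\log2$, which follows from Fano's inequality because each token carries information at most $I(q)\le q^2$.

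We may therefore assume $m=1/\alpha\ge256$ and $M\ge m^2$. Choose a power of two $b\in(m/4,m/2]$, and put $j=\lfloor\log M/(2\log b)\rfloor\ge1$.

Draw a uniform $2j\times4j$ generator matrix over $\mathbb F_b$. The probability that some nonzero message has a codeword with at least $3j$ zeros is at most $b^{2j}2^{4j}b^{-3j}$. The probability that some $j$ columns are dependent is at most $2^{4j}b^jb^{-2j}$. Both bounds equal $(16/b)^j<1/2$.

Hence there is a code with $b^{2j}\le M$ words and minimum distance greater than $j$, in which any $j$ coordinates of a uniform word are independent and uniform. On the uniform domain $[4j]\times\mathbb F_b$, associate with each word $x$ the rule that is positive at $(i,a)$ exactly when $x_i=a$. The distances lie in $[1/(2b),2/b]\subset[\alpha,8\alpha]$.

First consider a deterministic learner making at most $Q=jb/16$ distinct noiseless queries, under the uniform prior. Cut its decision tree at the $j$th positive answer. At most

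$$\sum_{i\le j}\binom Qi\le(eb/16)^j$$

branches remain. A branch with $j$ positive answers has probability at most $b^{-j}$. Any other branch ends in one guess and contributes at most $b^{-2j}$ to the success probability. The learner therefore succeeds with probability at most $(e/16)^j<1/5$. Averaging gives the same bound for randomized learners.

We now simulate a noisy design with noiseless queries. Under a rule, each domain point can be assigned an independent stream of tokens, shared by all types with those features. Put $\varepsilon=2^{-9}$ and $r=\lfloor\varepsilon^2/q^2\rfloor$. By Lemma 1, the two possible laws of the first $r$ entries have the form

$$(1-\varepsilon)\mu_0+\varepsilon\mu_\pm$$

for probability laws $\mu_0,\mu_+,\mu_-$.

For each domain point independently, with probability $1-\varepsilon$ generate these entries from $\mu_0$. Otherwise query the label and use $\mu_\pm$. Also query the label, if it is still unknown, when entry $r+1$ is requested. This simulation is exact.

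The initial queries have expected number $4jb\varepsilon$, so with probability at least $3/4$ there are at most $jb/32$ of them. The later queries number at most $B/(r+1)\le Bq^2/\varepsilon^2$. If $Bq^2\le\varepsilon^2jb/32$, a design with error at most $1/4$ would thus give a learner that uses at most $Q$ noiseless queries and succeeds with probability at least $1/2$. This contradicts the bound of $1/5$. Therefore

$$B\ge\frac{c\,jb}{q^2}\ge\frac{c'\,m\log M}{q^2\log m},$$

which completes the proof of Theorem 2. ∎
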